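\documentclass{amsproc}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\sca}{\mathcal{S}\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Porosity and Inradius of the Set of Scalable Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 42C15; Secondary 52A23, 15B48}
\keywords{Scalable frames, porosity, spectral sparsification, mutually unbiased bases}

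\begin{abstract}
Kutyniok, Okoudjou and Philipp showed that the scalable frames with $M$ vectors in $\R^N$ are nowhere dense if $M\le d:=N(N+1)/2-1$. We prove a quantitative form of this theorem which covers all $M\ge N\ge2$ and is sharp up to absolute constants. Distance is measured by the largest displacement of a frame vector. If $M\le d$, every ball of radius $r\le1$ around a unit-norm frame contains a ball of radius $cr$ with no scalable frame in it. If $M>d$, the same holds provided $r\ge C\rho$, where $\rho=\min\{\sqrt{(M-d+N)/N^3},\,1/\sqrt N\}$, whereas some ball of radius $c\rho$ around a unit-norm frame consists of scalable frames. For $M>d$ we also find the order of the largest $r$ for which some frame stays scalable under all linear maps $T$ with $\|T-\Id\|\le r$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Frames give redundant and stable expansions of vectors, and among them the tight frames are the best conditioned. The simplest way to make a frame $\Phi=\{\vphi_i\}_{i=1}^M\subset\R^N$ tight is to change the lengths of its vectors. Frames for which this succeeds were named \emph{scalable} in \cite{kopt}, and we write $\sca(M,N)$ for the set they form. Since frame vectors are only ever known to finite precision, two questions arise. How large an error can a scalable frame tolerate? And how far must a given frame be moved before it is robustly non-scalable?

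The first answer was given by Kutyniok, Okoudjou and Philipp \cite[Theorem 4.2]{kop}. With $d=N(N+1)/2-1$, they proved that $\sca(M,N)$ has no interior points if $M\le d$. Related genericity results are due to Cahill and Chen \cite{cc}. Later, Chen, Kutyniok, Okoudjou, Philipp and Wang \cite[Theorem 4.9]{ckopw} showed that $M$ independent uniform unit vectors are scalable with probability zero if $M\le d$, and with positive probability otherwise. They also gave a sufficient condition for a frame to be an interior point of $\sca(M,N)$ \cite[Lemma 4.7]{ckopw}. These results locate the threshold. They do not give the size of the holes of $\sca(M,N)$ below it, nor the size of the largest ball inside $\sca(M,N)$ above it.

Here we determine both sizes up to absolute constants, when the distance between two frames is $\max_i\|\vphi_i-\psi_i\|$. The answer is governed by the scale
\begin{equation}\label{e:rho}
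\rho(M,N):=
\begin{cases}
0&\text{if }M\le d,\\[1mm]
\min\Big\{\sqrt{\dfrac{M-d+N}{N^3}},\ \dfrac1{\sqrt N}\Big\}&\text{if }M>d.
\end{cases}
\end{equation}
We prove three things. First, $\sca(M,N)$ is uniformly porous above this scale: if $0<r\le1$ and $r\ge C\rho$, each ball of radius $r$ around a unit-norm frame contains a ball of radius $cr$ that misses $\sca(M,N)$. For $M\le d$ this strengthens nowhere density to porosity with a constant independent of $M$ and $N$. Second, the scale is optimal: for every $M>d$, some ball of radius $c\rho$ around a unit-norm frame lies in $\sca(M,N)$. These two statements form Theorem \ref{t:main}. Thus the best possible tolerance jumps from $0$ to order $1/N$ at $M=d+1$, and the next $N$ vectors do not improve its order. It then grows like $\sqrt{M-d}\,N^{-3/2}$ until it saturates at order $1/\sqrt N$. Third, if only perturbations $T\Phi$ by a common linear map are allowed, the best tolerance for $\|T-\Id\|$ is of order $\min\{1,\,1/N+\sqrt{\log(M/d)/N}\}$ for all $M>d$ (Theorem \ref{t:linear}).

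The main difficulty is the range $0<M-d\ll N^2$. For the porosity statement we use the barrier function of spectral sparsification \cite{bss,alo}, together with a trace estimate for its Hessian that comes from Reis and Rothvoss \cite{rr} and Lau, Wang and Zhou \cite{lwz}. We apply these tools to the quadratic forms which are nonnegative on the frame. The matching examples are built from the root system $A_N$ and from the Kerdock bases \cite{ccks}. For $M\ge2d$, the upper bound in Theorem \ref{t:linear} follows by Gluskin's Gaussian method \cite{glu}. In that range the theorem is close in spirit to the bounds on approximations of the semidefinite cone in \cite{as,faw,sp}.

Section \ref{sec:prelim} fixes the notation and collects some basic facts. In Section \ref{sec:forms} we produce the quadratic forms that certify non-scalability, and in Section \ref{sec:stable} we construct the examples. Section \ref{sec:main} contains the two theorems and their proofs.

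\section{Preliminaries}\label{sec:prelim}

Throughout, $M\ge N\ge2$ and $[n]=\{1,\ldots,n\}$. The space $S_N$ of real symmetric $N\times N$ matrices has dimension $d+1$, and $N^2/2\le d\le N^2$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\|\cdot\|_1$ for the trace norm. For $Q\in S_N$ we put $Q[x]:=\langle Qx,x\rangle$, and $Q=Q_+-Q_-$ is the decomposition into positive and negative parts. For real $y$, let $y_-:=\max\{-y,0\}$. The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. No attempt is made to optimize constants.

A system $\Phi=\{\vphi_i\}_{i=1}^M$ is identified with a matrix in $\R^{N\times M}$. It is \emph{scalable} if $\sum_iw_i\vphi_i\vphi_i^T=\Id$ for some $w_i\ge0$, in which case it is automatically a frame. We set
$$
\B(\Phi,r):=\big\{\Psi\in\R^{N\times M}:\|\psi_i-\vphi_i\|\le r\text{ for all }i\in[M]\big\}.
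$$

\begin{defn}
Let $0<r<1$. A system $\Phi$ of nonzero vectors is \emph{$r$-stable} if every $\Psi$ with $\|\psi_i-\vphi_i\|\le r\|\vphi_i\|$ for all $i$ is scalable.
\end{defn}

Stability is preserved when we normalize the vectors, add nonzero vectors, or decrease $r$. For unit-norm $\Phi$ it means that $\B(\Phi,r)\subset\sca(M,N)$. It also passes to lower dimensions.

\begin{lem}\label{l:proj}
If $N'\ge N$ and $\R^{N'}$ has an $r$-stable system of at most $M$ vectors, then so does $\R^N$.
\end{lem}

\begin{proof}
Let $\{\vphi_i\}$ be the given system and $P$ the orthogonal projection onto $\R^N$. Suppose that $\psi_i\in\R^N$ and $\|\psi_i-P\vphi_i\|\le r\|P\vphi_i\|$. Then $\{\vphi_i+\psi_i-P\vphi_i\}$ is scalable in $\R^{N'}$, so its image $\{\psi_i\}$ under $P$ is scalable in $\R^N$. Hence the nonzero vectors among the $P\vphi_i$ form an $r$-stable system.
\end{proof}

The next lemma is a version of the separation criterion in \cite{kopt} and \cite[Theorem 3.9]{kop}.

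\begin{lem}\label{l:sep}
For a system $\Psi$ of nonzero vectors, the following are equivalent:
\begin{enumerate}
\item[{\rm(i)}] $\Psi$ is not scalable.
\item[{\rm(ii)}] Some $Q\in S_N$ with $\Tr Q=0$ satisfies $Q[\psi_i]>0$ for all $i$.
\item[{\rm(iii)}] Some $Q\in S_N$ with $\Tr Q\le0$ satisfies $Q[\psi_i]>0$ for all $i$.
\end{enumerate}
\end{lem}

\begin{proof}
Under (i), the convex hull of the traceless matrices $\psi_i\psi_i^T-\frac1N\|\psi_i\|^2\Id$ does not contain $0$. Strict separation gives (ii), and (ii) implies (iii). Finally, $\sum w_i\psi_i\psi_i^T=\Id$ implies $\Tr Q=\sum w_iQ[\psi_i]$, so (iii) implies (i).
\end{proof}

A small linear map can lower the trace of a form. Given $Q\in S_N$ and $0<\delta<1$, let $P$ be the orthogonal projection onto the range of $Q_-$, and put
\begin{equation}\label{e:T}
T:=\Id-\delta P,\qquad Q':=T^{-1}QT^{-1}=Q_+-(1-\delta)^{-2}Q_-.
\end{equation}
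Then
\begin{equation}\label{e:Tprop}
\|T-\Id\|\le\delta,\qquad Q'[Tx]=Q[x],\qquad \Tr Q'\le\Tr Q-2\delta\Tr Q_-.
\end{equation}

Finally, let $g$ be a standard Gaussian vector in $\R^n$, let $X\in S_n$, and put $\xi=X[g]$. Then $\E\xi^2=2\|X\|_2^2+(\Tr X)^2$. Hypercontractivity \cite[Chapter 5]{jan} gives $\|\xi\|_{L^p}\le(p-1)\|\xi\|_{L^2}$ for $p\ge2$. By the case $p=4$ and H\"older's inequality, $\|\xi\|_{L^2}\le9\,\E|\xi|$. Consequently,
\begin{equation}\label{e:chaos}
\|X\|_2\le9\,\E|\xi|\qquad\text{and}\qquad\|\xi\|_{L^p}\le9p\,\E|\xi|\quad(p\ge1).
\end{equation}
If $\Tr X=0$, then $\E\xi_-=\frac12\E|\xi|\ge\frac1{18}\|\xi\|_{L^2}$. So the Cauchy--Schwarz inequality yields
\begin{equation}\label{e:neg}
\PP(X[g]<0)\ge18^{-2}\qquad\text{if }\Tr X=0\text{ and }X\ne0.
\end{equation}

\section{Non-Scalable Frames and Quadratic Forms}\label{sec:forms}

In this section we show that a form which is nonnegative on $\Phi$ and has a large negative part yields a ball of non-scalable systems near $\Phi$. We then prove that such forms exist when $M-d$ is small.

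\subsection{From Quadratic Forms to Holes}

\begin{lem}\label{l:hole}
Let $\Phi$ consist of unit vectors, and let $0<r\le1$ and $0<\eps\le r/8$. Suppose that $Q\in S_N$ satisfies $Q\succeq-\Id$, $Q[\vphi_i]\ge0$ for all $i$, and
\begin{equation}\label{e:hole}
\Tr Q+33\,\eps^2N\le\frac r2\Tr Q_-.
\end{equation}
Then there is $\Psi$ with $\B(\Psi,\eps)\subset\B(\Phi,r)\setminus\sca(M,N)$.
\end{lem}

\begin{proof}
Define $T$ and $Q'$ by \eqref{e:T} with $\delta=r/4$, so that $Q'\succeq-2\Id$. Choose unit vectors $n_i$ with $Q'T\vphi_i=\|Q'T\vphi_i\|\,n_i$, and put $\psi_i:=T\vphi_i+\eps n_i$.

Let $\|x-\psi_i\|\le\eps$ and $h:=x-T\vphi_i$. Then $\|h\|\le2\eps$ and $\langle h,n_i\rangle\ge0$. Hence $\|x-\vphi_i\|\le r/2$, $\|x\|\ge1/2$, and
$$
Q'[x]=Q[\vphi_i]+2\langle Q'T\vphi_i,h\rangle+Q'[h]\ge-8\eps^2.
$$
So the form $Q'+33\eps^2\Id$ is positive at every such $x$. Its trace is nonpositive by \eqref{e:Tprop} and \eqref{e:hole}, and Lemma \ref{l:sep} applies.
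\end{proof}

\subsection{Forms with Large Trace Norm}

\begin{prop}\label{p:form}
Let $M=d+k$ with $k\ge1$, and let $K$ be a real number with $k+N\le K\le M/32$. For any $\vphi_1,\ldots,\vphi_M\in\R^N$, the set
$$
\mathcal P:=\Big\{Q\in S_N:\ \Tr Q=N,\ \ Q\succeq-\frac{N^3}K\Id,\ \ Q[\vphi_i]\ge0\text{ for all }i\Big\}
$$
contains a matrix $Q$ with $\|Q\|_1\ge c_0N^{5/2}/\sqrt K$, where $c_0=1/20000$.
\end{prop}

\begin{proof}
The first two conditions on $Q$ define a compact set independent of $\Phi$, so it suffices to treat a dense set of systems. By \cite[Lemma 4.4]{kop}, the systems for which the $\vphi_i\vphi_i^T$ span $S_N$ are dense, and they clearly form an open set. We may therefore assume that the $\vphi_i\vphi_i^T$ span $S_N$ and are all nonzero.

\emph{Step 1: Normalization.} The set $\mathcal P$ is compact and convex and contains $\Id$. Let $A$ maximize $\prod_iQ[\vphi_i]$ over $\mathcal P$. Then $A[\vphi_i]>0$ for all $i$. For a unit vector $x$ we have $Nxx^T\in\mathcal P$. Differentiating the logarithm of the product along the segment from $A$ to $Nxx^T$ gives $\sum_iN\langle\vphi_i,x\rangle^2/A[\vphi_i]\le M$. Thus the vectors $f_i:=\big(N/(MA[\vphi_i])\big)^{1/2}\vphi_i$ satisfy
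\begin{equation}\label{e:bessel}
\sum_{i=1}^Mf_if_i^T\preceq\Id\qquad\text{and}\qquad A[f_i]=\frac NM.
\end{equation}
Put $p_i=p_i(Q):=Q[f_i]/N$ and $\mathcal P_0:=\{Q\in\mathcal P:\sum_ip_i=1\}$. Then $A\in\mathcal P_0$, and $(p_i)$ is a probability vector for each $Q\in\mathcal P_0$. For such $Q$ define
$$
E(Q):=\sum_{i=1}^M(Mp_i-1)f_if_i^T,\qquad v(Q):=\sum_{i=1}^M\Big(p_i-\frac1M\Big)^2=\sum_{i=1}^Mp_i^2-\frac1M.
$$
By \eqref{e:bessel},
\begin{equation}\label{e:pair}
\Tr\big((Q-A)E(Q)\big)=NM\,v(Q).
\end{equation}
So we look for $Q$ with $v(Q)$ large and $\|E(Q)\|$ small.

\emph{Step 2: A variational problem.} Let $\gamma:=1200\sqrt{NK}$. For $Q\in\mathcal P_0$ and $u>\|E(Q)\|$, put
$$
\Gamma(Q,u):=\gamma v(Q)-u-\frac1K\Tr\Big((u\Id-E(Q))^{-1}+(u\Id+E(Q))^{-1}\Big).
$$
Since $v\le1$, this function tends to $-\infty$, uniformly in $Q$, as $u-\|E(Q)\|$ tends to $0$ or to $\infty$. So it has a maximizer, which from now on is denoted by $(Q,u)$. We write $E=E(Q)$, $v=v(Q)$, $R_1=(u\Id-E)^{-1}$ and $R_2=(u\Id+E)^{-1}$. Comparison with $\Gamma(A,\sqrt{2N/K})=-2\sqrt{2N/K}$ shows that
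\begin{equation}\label{e:E}
\|E\|\le\gamma v+3\sqrt{N/K}.
\end{equation}
The equation $\partial_u\Gamma=0$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:R}
\Tr(R_1^2+R_2^2)=K,\qquad\Tr(R_1+R_2)\le\sqrt{2NK}.
\end{equation}
Let $U:=\ker\big(Q+\frac{N^3}K\Id\big)$. If $\dim U>K/N$, then $\|Q\|_1\ge N^2\ge N^{5/2}/\sqrt K$, and we are done. Hence we assume that $N\dim U\le K$.

\emph{Step 3: We have $v\ge1/(1200K)$.} Recall that $N\le K$. If $\|E\|>4$, then \eqref{e:E} gives $v\ge1/\gamma\ge1/(1200K)$. Suppose now that $\|E\|\le4$. Then $M\sum_ip_if_if_i^T\preceq5\Id$ by \eqref{e:bessel}. For $a_i:=(R_1^2+R_2^2)[f_i]$ and $b_i:=(R_1+R_2)[f_i]$, we obtain from \eqref{e:R} that
$$
\sum_ip_ia_i\le\frac{5K}M,\qquad\sum_ip_ib_i\le\frac{5\sqrt{2NK}}M.
$$
By Markov's inequality, the set
$$
I:=\Big\{i\in[M]:\ p_i>0,\ \ a_i\le\frac{20K}M,\ \ b_i\le\frac{20\sqrt{2NK}}M\Big\}
$$
satisfies $\sum_{i\in I}p_i\ge1/2$. We shall bound $\#I$ using the second-order condition at the maximizer.

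For $x\in\R^I$ let $H_x:=M\sum_{i\in I}x_if_if_i^T$ and
$$
q(x):=\frac1K\sum_{l=1}^2\Tr(R_lH_xR_lH_xR_l)=\frac1K\sum_{l=1}^2\big\|R_l^{1/2}H_xR_l\big\|_2^2.
$$
This is a positive semidefinite quadratic form on $\R^I$. Its diagonal entries are
$$
\frac{M^2}K\sum_{l=1}^2R_l^2[f_i]\,R_l[f_i]\le\frac{M^2a_ib_i}K\le400\sqrt{2NK}\le\frac\gamma2,
$$
so its trace is at most $\gamma\,\#I/2$.

Let $\mathcal Z$ be the space of all $Z\in S_N$ such that
$$
\Tr Z=0,\qquad\sum_iZ[f_i]=0,\qquad Z[f_i]=0\ \text{ for }i\notin I,\qquad Z|_U=0.
$$
Counting conditions, we find
$$
\dim\mathcal Z\ge(d+1)-2-(M-\#I)-N\dim U\ge\#I-2K.
$$
The map $\mathcal Z\ni Z\mapsto x:=(Z[f_i]/N)_{i\in I}$ is injective, because the $f_if_i^T$ span $S_N$. For $Z\in\mathcal Z$ and small $|\tau|$ we have $Q+\tau Z\in\mathcal P_0$. Indeed, only positive $p_i$ are changed, $Z$ vanishes on $U$ and preserves $U^\perp$, and $Q+\frac{N^3}K\Id$ is positive definite on $U^\perp$. Moreover, $E(Q+\tau Z)=E+\tau H_x$. By the Neumann series, the coefficient of $\tau^2$ in $\Gamma(Q+\tau Z,u)$ is $\gamma\|x\|^2-q(x)$, and it must be nonpositive.

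Thus $q(x)\ge\gamma\|x\|^2$ on a subspace of dimension at least $\#I-2K$. The bound on the trace of $q$ gives $\#I-2K\le\#I/2$, that is, $\#I\le4K$. Since $M\ge32K$,
$$
v\ge\frac1{\#I}\Big(\sum_{i\in I}p_i\Big)^2-\frac1M\ge\frac1{16K}-\frac1{32K}\ge\frac1{1200K}.
$$

\emph{Step 4: Conclusion.} By \eqref{e:E} and Step 3, $\|E\|\le4800\sqrt{NK}\,v$. Now \eqref{e:pair} and $M\ge N^2/2$ yield
$$
\|Q-A\|_1\ge\frac{NM}{4800\sqrt{NK}}\ge\frac{N^{5/2}}{9600\sqrt K}.
$$
So one of the matrices $Q,A\in\mathcal P$ has the required trace norm.
\end{proof}

\section{Stable Frames with Few Vectors}\label{sec:stable}

Both constructions in this section are verified in the same way. Suppose that a system $\Phi$ of nonzero vectors is not $r$-stable. By Lemma \ref{l:sep}, some nonzero traceless $Q\in S_N$ is positive on a perturbation of $\Phi$. Expanding $Q[\vphi+h]>0$ with $\|h\|\le r\|\vphi\|$, we get
\begin{equation}\label{e:adm}
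(Q[\vphi])_-\le2r\|\vphi\|\,\|Q\vphi\|+r^2\|Q\|\,\|\vphi\|^2\qquad\text{for all }\vphi\in\Phi.
\end{equation}
It therefore suffices to show that no nonzero traceless $Q$ satisfies \eqref{e:adm}.

\subsection{The Root System $A_N$}

It is classical that the positive roots of $A_N$ form a tight frame whose outer products are a basis of $S_N$. We need a quantitative version of this fact.

\begin{prop}\label{p:root}
There is a $\frac1{7N}$-stable frame of $d+1$ vectors in $\R^N$.
\end{prop}

\begin{proof}
Identify $\R^N$ with $\mathbf 1^\perp\subset\R^{N+1}$, where $\mathbf 1=(1,\ldots,1)^T$, and let $J$ be the orthogonal projection onto this hyperplane. The $d+1$ vectors $\vphi_{ab}:=e_a-e_b$, $a<b$, satisfy $\sum_{a<b}\vphi_{ab}\vphi_{ab}^T=(N+1)J$.

Suppose that a nonzero traceless $Q=JQJ$ satisfies \eqref{e:adm} with $r=1/(7N)$. Let $Y$ be the symmetric matrix with entries $y_{ab}:=Q[e_a-e_b]=Q_{aa}+Q_{bb}-2Q_{ab}$. Then $Q=-\frac12JYJ$. In particular, $\ell:=\sum_{a<b}|y_{ab}|$ is positive, $\|Q\|\le\ell/2$, and
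$$
\sum_{a<b}\|Q\vphi_{ab}\|\le\frac12\sum_{a<b}\big(\|Ye_a\|+\|Ye_b\|\big)=\frac N2\sum_a\|Ye_a\|\le N\ell.
$$
Since $\sum_{a<b}y_{ab}=(N+1)\Tr Q=0$, summing \eqref{e:adm} gives
$$
\frac\ell2=\sum_{a<b}(y_{ab})_-\le\Big(2\sqrt2\,rN+\frac{r^2N(N+1)}2\Big)\ell<\frac\ell2,
$$
which is absurd.
\end{proof}

\subsection{Two Auxiliary Systems}

The first lemma is a standard estimate for Gaussian rank-one measurements; compare \cite{ccg}. We include its short proof.

\begin{lem}\label{l:l1}
There is an absolute constant $C_1\ge1$ such that each $\R^n$ has a Parseval frame $\{h_i\}$ of at most $C_1n^2$ nonzero vectors with
$$
\|X\|_2+|\Tr X|\le C_1\sum_i|X[h_i]|\qquad\text{for all }X\in S_n.
$$
\end{lem}

\begin{proof}
Let $g,g_1,\ldots,g_m$ be independent standard Gaussian vectors. Consider the norm $\nu(X):=\E|X[g]|$ on $S_n$ and the seminorm $\nu_m(X):=\frac1m\sum_i|X[g_i]|$. Fix $X$ with $\nu(X)=1$. By \eqref{e:chaos} and Bernstein's inequality for subexponential variables \cite[Section 2.8]{ver}, we have $|\nu_m(X)-1|\le1/4$ with probability at least $1-2e^{-cm}$, where $c>0$ is absolute. The unit sphere of $\nu$ has a $\frac18$-net of at most $17^{n^2}$ points. So for some $m\lesssim n^2$ there are nonzero $g_i$ for which the estimate holds on the whole net. The usual approximation argument then gives $\frac12\nu\le\nu_m\le2\nu$ on $S_n$.

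Taking $X=xx^T$, we see that $G:=\frac1m\sum_ig_ig_i^T$ satisfies $\frac12\Id\preceq G\preceq2\Id$. The vectors $h_i:=(mG)^{-1/2}g_i$ form a Parseval frame, whence $|\Tr X|\le\sum_i|X[h_i]|$. Finally, by \eqref{e:chaos},
$$
\sum_i|X[h_i]|=\nu_m(G^{-1/2}XG^{-1/2})\ge\tfrac1{18}\|G^{-1/2}XG^{-1/2}\|_2\ge\tfrac1{36}\|X\|_2.\qedhere
$$
\end{proof}

The second lemma provides an orthonormal basis of $\R^{L\times L}$ consisting of rank-one matrices $u_iv_i^T$ whose left and right factors are both evenly spread. The basis $\{e_ae_b^T\}$ would lose a factor $L$ in (iii).

\begin{lem}\label{l:kerdock}
Let $L=2\cdot4^m$ with an integer $m\ge0$. There are unit vectors $u_i,v_i\in\R^L$, $i\in[L^2]$, with the following properties:
\begin{enumerate}
\item[{\rm(i)}] $\sum_iu_iu_i^T=\sum_iv_iv_i^T=L\Id$.
\item[{\rm(ii)}] $\sum_i(u_i^TXv_i)^2=\|X\|_2^2$ for all $X\in\R^{L\times L}$.
\item[{\rm(iii)}] For $X\in S_L$, both $\sum_iX[u_i]^2$ and $\sum_iX[v_i]^2$ are at most $2\|X\|_2^2+(\Tr X)^2$.
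\end{enumerate}
\end{lem}

\begin{proof}
Let $n=2L$, a power of $4$, and let $H_n=H_2\otimes H_L$ be the orthogonal Sylvester--Hadamard matrix. The Kerdock construction \cite{ccks} gives diagonal sign matrices $D_1,\ldots,D_L$ such that the standard basis and the columns of $D_1H_n,\ldots,D_LH_n$ are $L+1$ mutually unbiased bases. This means that $\langle x,x'\rangle^2=1/n$ whenever $x$ and $x'$ lie in different bases. (For $n=4$, take $D_1=\Id$ and $D_2=\operatorname{diag}(1,1,1,-1)$.)

For each basis, consider the traceless matrices that are diagonal in it. These $L+1$ spaces are mutually orthogonal, and their dimensions add up to $(L+1)(n-1)=\dim S_n-1$. Parseval's identity for the traceless part of $Y\in S_n$ therefore gives
\begin{equation}\label{e:design}
\sum_xY[x]^2=\|Y\|_2^2+\tfrac12(\Tr Y)^2,
\end{equation}
where $x$ runs through all $L+1$ bases.

Write $D_l=D_l'\oplus D_l''$ with blocks of size $L$. The columns of $D_lH_n$ are the vectors $(D_l'h,\pm D_l''h)/\sqrt2$, where $h$ is a column of $H_L$. Let $(u_i,v_i)$ enumerate the $L^2$ pairs $(D_l'h,D_l''h)$. Each of the two families is a union of $L$ orthonormal bases, which proves (i). Statements (ii) and (iii) follow by applying \eqref{e:design} to
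$$
Y=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad Y=\begin{pmatrix}X&0\\0&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&0\\0&X\end{pmatrix}.\qedhere
$$
\end{proof}

\subsection{A Cyclic Construction}

We now view $Q$ as a block matrix and spend one frame vector on each degree of freedom of its off-diagonal blocks. Through \eqref{e:adm}, these vectors give only lower bounds on the coefficients of the blocks. A further $O(NL)$ vectors control the diagonal blocks and the sums of the blocks along cyclic diagonals, and this turns the lower bounds into two-sided ones.

\begin{prop}\label{p:cyclic}
There is an absolute constant $c_1>0$ with the following property. If $N=tL$, where $t$ is odd and $L=2\cdot4^m$ with an integer $m\ge0$, then $\R^N$ has a $(c_1\sqrt L/N)$-stable frame of at most $N^2/2+3C_1NL$ vectors.
\end{prop}

\begin{proof}
Write $\R^N=\R^t\otimes\R^L$ and index the standard basis of $\R^t$ by $a\in\mathbb Z_t$. The cyclic shift $\Sigma:=\sum_ae_ae_{a+1}^T$ is orthogonal, so $\R^t$ is an orthogonal sum of $\Sigma$-invariant subspaces $\Omega_l$ of dimension at most $2$. We obtain two orthogonal decompositions
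$$
\R^N=\bigoplus_a\,(e_a\otimes\R^L)=\bigoplus_l\,(\Omega_l\otimes\R^L).
$$
In each summand of each decomposition we place a frame from Lemma \ref{l:l1}. This produces two Parseval frames for $\R^N$, with at most $3C_1NL$ vectors in total. Let $\Phi$ consist of these two frames and the unit vectors
$$
\vphi_{j,a,i}:=\frac{e_a\otimes u_i+e_{a+j}\otimes v_i}{\sqrt2},\qquad1\le j\le\frac{t-1}2,\quad a\in\mathbb Z_t,\quad i\in[L^2],
$$
with $u_i,v_i$ from Lemma \ref{l:kerdock}. There are at most $N^2/2$ vectors $\vphi_{j,a,i}$.

Let $r=c_1\sqrt L/N$ with $c_1\le1$, and put $\mu:=r\sqrt N=c_1/\sqrt t$. Suppose that a traceless symmetric matrix $Q=\sum_{a,b}e_ae_b^T\otimes Q_{ab}$ with $\|Q\|_2=1$ satisfies \eqref{e:adm}.

\emph{Step 1: Diagonal blocks and cyclic sums.} Let $\{h\}$ be either of the two Parseval frames. Then $\sum Q[h]=0$, $\sum\|h\|^2=N$ and $\sum\|Qh\|^2=1$. By \eqref{e:adm} and the Cauchy--Schwarz inequality,
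$$
\sum|Q[h]|=2\sum(Q[h])_-\le4\mu+2\mu^2\le6\mu.
$$
Denote by $Q^{(l)}$ the compression of $Q$ to $\Omega_l\otimes\R^L$. Lemma \ref{l:l1} gives
\begin{equation}\label{e:diag}
\sum_a\big(\|Q_{aa}\|_2+|\Tr Q_{aa}|\big)\lesssim\mu,\qquad\sum_l\|Q^{(l)}\|_2\lesssim\mu.
\end{equation}
For $X\in\R^{L\times L}$, the operator $\Sigma^j\otimes X$ preserves each $\Omega_l\otimes\R^L$, and its restriction has Hilbert--Schmidt norm at most $\sqrt2\|X\|_2$. Hence
$$
\Big\langle\sum_aQ_{a,a+j},X\Big\rangle_{HS}=\langle Q,\Sigma^j\otimes X\rangle_{HS}\le\sqrt2\,\|X\|_2\sum_l\|Q^{(l)}\|_2.
$$
It follows that
\begin{equation}\label{e:cyc}
\Big\|\sum_aQ_{a,a+j}\Big\|_2\lesssim\mu\qquad\text{for every }j.
\end{equation}

\emph{Step 2: Negative values.} From $\frac12(x+z)(x+z)^T\preceq xx^T+zz^T$ and Lemma \ref{l:kerdock}(i), we get $\sum\vphi_{j,a,i}\vphi_{j,a,i}^T\preceq(t-1)L\Id$. So $\sum\|Q\vphi_{j,a,i}\|^2\le N$. Squaring \eqref{e:adm} and summing, we obtain
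\begin{equation}\label{e:negsq}
\sum_{j,a,i}(Q[\vphi_{j,a,i}])_-^2\le8r^2N+r^4N^2\le9\mu^2.
\end{equation}

\emph{Step 3: Off-diagonal blocks.} Fix $j$, and define $x_a,y_a,z_a\in\R^{L^2}$ by
$$
x_a(i):=u_i^TQ_{a,a+j}v_i,\qquad z_a(i):=\tfrac12\big(Q_{aa}[u_i]+Q_{a+j,a+j}[v_i]\big),\qquad y_a:=x_a+z_a.
$$
Then $y_a(i)=Q[\vphi_{j,a,i}]$. By Lemma \ref{l:kerdock}(ii), (iii), together with \eqref{e:diag} and \eqref{e:cyc},
$$
\|x_a\|=\|Q_{a,a+j}\|_2,\qquad\Big\|\sum_ax_a\Big\|\lesssim\mu,\qquad\sum_a\|z_a\|\lesssim\mu.
$$
Entry by entry, we have
$$
\sum_a|x_a|=\sum_ax_a+2\sum_a(x_a)_-\le\sum_ax_a+2\sum_a|z_a|+2\sum_a(y_a)_-.
$$
Therefore
$$
\sum_a\|Q_{a,a+j}\|_2^2\le\Big\|\sum_a|x_a|\Big\|^2\lesssim\mu^2+t\sum_a\|(y_a)_-\|^2.
$$
We sum over $j$ and use \eqref{e:diag} and \eqref{e:negsq}. Since $t$ is odd and $Q$ is symmetric,
$$
1=\sum_a\|Q_{aa}\|_2^2+2\sum_{j=1}^{(t-1)/2}\sum_a\|Q_{a,a+j}\|_2^2\lesssim t\mu^2=c_1^2.
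$$
This is impossible if $c_1$ is a sufficiently small absolute constant.
\end{proof}

\section{Metric Geometry of the Set of Scalable Frames}\label{sec:main}

\subsection{Porosity and Inradius}

We can now prove our main result. The scale $\rho=\rho(M,N)$ was defined in \eqref{e:rho}, and it vanishes for $M\le d$.

\begin{thm}\label{t:main}
There are absolute constants $c,C>0$ such that the following holds for all $M\ge N\ge2$.
\begin{enumerate}
\item[{\rm(i)}] Let $\Phi$ be a system of $M$ unit vectors in $\R^N$, and let $0<r\le1$ with $r\ge C\rho$. Then there is $\Psi\in\R^{N\times M}$ with
$$
\B(\Psi,cr)\subset\B(\Phi,r)\setminus\sca(M,N).
$$
\item[{\rm(ii)}] If $M>d$, there is a unit-norm frame $\Phi$ with $\B(\Phi,c\rho)\subset\sca(M,N)$.
\end{enumerate}
\end{thm}

\begin{proof}
(i). Suppose first that $r>8/\sqrt N$. Put $\psi_i:=\vphi_i\pm\frac r2e_1$, with the sign chosen so that $|\langle\psi_i,e_1\rangle|\ge r/2$. If $\|x-\psi_i\|\le r/4$, then $\|x-\vphi_i\|\le r$ and
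$$
\langle x,e_1\rangle^2-\frac{\|x\|^2}N\ge\frac{r^2}{16}-\frac4N>0.
$$
By Lemma \ref{l:sep}, the ball $\B(\Psi,r/4)$ is as required.

Now let $r\le8/\sqrt N$. We set
$$
\kappa:=\frac{c_0}{16},\qquad C:=\frac1\kappa,\qquad s:=\kappa r,\qquad K:=s^2N^3,\qquad k:=\max\{M-d,1\}.
$$
Note that $K\le64\kappa^2N^2\le d/32$. It suffices to find $Q$ satisfying the hypotheses of Lemma \ref{l:hole} with $\eps=s/6$. For this $\eps$ we have $\eps\le r/8$ and $33\eps^2\le s^2$.

\emph{Case 1: $K\ge k+N$.} We apply Proposition \ref{p:form}, after repeating some vectors if $M\le d$, and multiply the resulting matrix by $s^2$. This gives $Q\succeq-\Id$ which is nonnegative on $\Phi$ and satisfies $\Tr Q=s^2N$ and $\|Q\|_1\ge16\kappa sN$. Thus
$$
\frac r2\Tr Q_-=\frac r4\big(\|Q\|_1-\Tr Q\big)\ge4s^2N-\frac{s^2N}4\ge\Tr Q+s^2N,
$$
and \eqref{e:hole} holds.

\emph{Case 2: $K<k+N$.} Then $s<\sqrt{(k+N)/N^3}$, and also $s<1/\sqrt N$. Since $s\ge\rho$, this forces $M\le d$. Hence $k=1$ and $sN<\sqrt2$. The traceless symmetric matrices form a space of dimension $d>M-1$, so some nonzero traceless $Q$ satisfies $Q[\vphi_i]=0$ for all $i<M$. Choose its sign so that $Q[\vphi_M]\ge0$, and scale it so that its smallest eigenvalue is $-1$. Then
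$$
\Tr Q+s^2N\le\sqrt2\,s\le\frac r2\le\frac r2\Tr Q_-,
$$
and \eqref{e:hole} holds again.

(ii). It suffices to find an $r$-stable system of at most $M$ vectors with $r\gtrsim\rho$. Let $k:=M-d$ and $C_2:=4+9C_1$. If $k<2C_2N$, then $\rho\lesssim1/N$, and Proposition \ref{p:root} applies.

Otherwise, let $L$ be the largest number of the form $2\cdot4^m$, $m\ge0$, which does not exceed $\min\{k/(C_2N),N\}$. Choose an odd $t$ such that $N':=tL$ satisfies $N\le N'\le N+2L\le3N$. By Proposition \ref{p:cyclic} and Lemma \ref{l:proj}, $\R^N$ has an $r$-stable system of at most
$$
\frac{(N+2L)^2}2+9C_1NL\le d+C_2NL\le M
$$
vectors, where
$$
r=\frac{c_1\sqrt L}{N'}\gtrsim\min\Big\{\sqrt{\frac k{N^3}},\frac1{\sqrt N}\Big\}\gtrsim\rho.
$$
The last inequality uses $k\ge N$.
\end{proof}

\begin{rem}
Theorem \ref{t:main}(i) contains \cite[Theorem 4.2]{kop}. For $M\le d$ it shows that no unit-norm system is an interior point of $\sca(M,N)$. Scalability is invariant under multiplication of the vectors by nonzero numbers, so the same holds for all systems of nonzero vectors, and these are dense.
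\end{rem}

Let $R(M,N)$ be the supremum of all $r\ge0$ such that $\B(\Phi,r)\subset\sca(M,N)$ for some unit-norm frame $\Phi$.

\begin{cor}\label{c:inradius}
For $M\ge N\ge2$ we have $R(M,N)=0$ if $M\le d$, and
$$
R(M,N)\asymp
\begin{cases}
N^{-1}&\text{if }1\le M-d\le N,\\
\sqrt{M-d}\;N^{-3/2}&\text{if }N\le M-d\le N^2,\\
N^{-1/2}&\text{if }M-d\ge N^2.
\end{cases}
$$
\end{cor}

\begin{proof}
Since $\B(\Phi,1)$ contains the zero matrix, $R(M,N)\le1$. Together with Theorem \ref{t:main}, this gives $c\rho\le R(M,N)\le C\rho$.
\end{proof}

\subsection{Linear Distortions}

The saturation at $N^{-1/2}$ comes from moving the frame vectors independently of each other. It disappears if all vectors are moved by the same linear map. For $M=d+k>d$, put
$$
\lambda=\lambda(M,N):=\min\Big\{1,\ \frac1N+\sqrt{\frac{\log(M/d)}N}\Big\}.
$$
For each fixed $\alpha>1$ we have, with constants depending only on $\alpha$,
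\begin{equation}\label{e:compare}
\lambda\asymp\sqrt{(k+N)/N^3}\asymp\rho\qquad\text{if }d<M\le\alpha d.
\end{equation}

\begin{thm}\label{t:linear}
There are absolute constants $c,C>0$ such that the following holds for all $N\ge2$ and $M>d$.
\begin{enumerate}
\item[{\rm(i)}] For every $\Phi\in\R^{N\times M}$ there is $T\in\R^{N\times N}$ with $\|T-\Id\|\le C\lambda$ such that $T\Phi$ is not scalable.
\item[{\rm(ii)}] There is $\Phi\in\R^{N\times M}$ such that $T\Phi$ is scalable whenever $\|T-\Id\|\le c\lambda$.
\end{enumerate}
\end{thm}

\begin{proof}
(i). We shall take $C\ge1$. If $C\lambda\ge1$, then $T=0$ will do, so assume $C\lambda<1$. We claim that there is $Q\in S_N$, nonnegative on $\Phi$, with
\begin{equation}\label{e:claim}
\Tr Q=N\qquad\text{and}\qquad\|Q\|_1\ge c_2N/\lambda-N,
\end{equation}
where $c_2>0$ is absolute and independent of $C$. Given the claim, define $T$ and $Q'$ by \eqref{e:T} with $\delta=C\lambda$. Then $Q'$ is nonnegative on $T\Phi$, and
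$$
\Tr Q'\le N-\delta(\|Q\|_1-N)\le(3-Cc_2)N.
$$
For $C>3/c_2$ this is negative, so $T\Phi$ is not scalable.

In proving the claim we may assume that the $\vphi_i$ are unit vectors. If $k+N\le M/32$, then $M\le2d$, and the claim follows from \eqref{e:compare} and Proposition \ref{p:form} with $K=k+N$.

Let $k+N>M/32$. Then $\lambda\gtrsim\sqrt{\log(2M/d)/N}$. This is clear for $M\ge2d$ and follows from \eqref{e:compare} otherwise. Let $G$ be a standard Gaussian vector in the space of traceless symmetric matrices. The standard bounds $\E\|G\|\lesssim\sqrt N$ and $\E\|G\|_2\gtrsim N$ (see \cite{ver}), together with $\|G\|_2^2\le\|G\|\,\|G\|_1$, give $\E\|G\|_1\ge2\beta N^{3/2}$ for an absolute $\beta\in(0,1]$. The trace norm is $\sqrt N$-Lipschitz, so by Gaussian concentration
$$
\PP\big(\|G\|_1<\beta N^{3/2}\big)\le e^{-\beta^2N^2/2}.
$$
Define $\tau>0$ by $e^{-\tau^2/2}=\beta^2d/(8M)$, so that $\tau\lesssim\sqrt{\log(2M/d)}$. The variables $G[\vphi_i]$ are centered and jointly Gaussian, with variances at most $1$. By \v Sid\'ak's inequality \cite{sid},
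$$
\PP\Big(\max_i|G[\vphi_i]|\le\tau\Big)\ge\prod_i\PP\big(|G[\vphi_i]|\le\tau\big)\ge\big(1-e^{-\tau^2/2}\big)^M\ge e^{-\beta^2d/4}.
$$
As $d\le N^2$, some realization satisfies both $\max_i|G[\vphi_i]|\le\tau$ and $\|G\|_1\ge\beta N^{3/2}$. Then $Q:=\Id+G/\tau$ is nonnegative on $\Phi$ and satisfies \eqref{e:claim}.

(ii). Fix $0<r\le1/8$ and consider the sets
$$
\mathcal E_{Q,T}:=\{x\in\R^N:Q[Tx]<0\},
$$
where $Q\in S_N$ is nonzero and traceless and $\|T-\Id\|\le r$. Let $g$ be a standard Gaussian vector. By \eqref{e:neg}, $T^{-1}g$ lies in $\mathcal E_{Q,T}$ with probability at least $18^{-2}$. The covariance matrix of $T^{-1}g$ has eigenvalues $\sigma_j$ with $|1-\sigma_j|\le3r$. So the density $f$ of the law of $T^{-1}g$ with respect to the law of $g$ satisfies
$$
\E f(g)^2=\prod_{j=1}^N\big(1-(1-\sigma_j)^2\big)^{-1/2}\le e^{9r^2N}.
$$
By the Cauchy--Schwarz inequality, $\PP(g\in\mathcal E_{Q,T})\ge p:=18^{-4}e^{-9r^2N}$.

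The $\mathcal E_{Q,T}$ are negativity sets of functions from a vector space of dimension $d+1$, so their VC-dimension is at most $d+1$. The $\eps$-net theorem of Haussler and Welzl \cite[Theorem 10.2.4]{mat} states that for a family with this VC-dimension, some set of $O(dp^{-1}\log(1/p))$ points meets all members of probability at least $p$. We obtain a system $\Phi$ of at most $\alpha_0d\,e^{18r^2N}$ nonzero vectors that meets every $\mathcal E_{Q,T}$, where $\alpha_0\ge2$ is absolute. By Lemma \ref{l:sep}, $T\Phi$ is scalable whenever $\|T-\Id\|\le r$.

If $M\ge\alpha_0^2d$, take $r=\min\{1/8,\sqrt{\log(M/d)/(36N)}\}$. Then $r\gtrsim\lambda$, and $\Phi$ has at most $\alpha_0\sqrt{dM}\le M$ vectors. Repeating vectors brings their number to $M$. If $M<\alpha_0^2d$, the frame from Theorem \ref{t:main}(ii) works, by \eqref{e:compare}.
\end{proof}

\begin{rem}
For invertible $T$, the system $T\Phi$ is scalable if and only if $(T^TT)^{-1}$ lies in the convex cone generated by the matrices $\vphi_i\vphi_i^T$. So for $M>d$, the number $\lambda(M,N)$ is also the order of the largest radius of an operator-norm ball around $\Id$ in $S_N$ that fits into a cone generated by $M$ positive semidefinite matrices of rank one.
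\end{rem}

\end{document}
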